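# Displaced quasi-Newton methods for B-differentiable equations: Broyden's update at kinks, and the full secant order for piecewise smooth systems

Claude

*Autonomous unpublished manuscript*

We analyze quasi-Newton methods for $n$ equations in $n$ unknowns near a solution which may be a point of nondifferentiability. A vanishing displacement is added to each step, so that the iterates approach the solution along a direction at which the B-derivative has a nonsingular Jacobian. With a suitable displacement rule, and a logarithmic bound on the remainder of the B-derivative, Broyden's update then gives local q-superlinear convergence. For piecewise smooth systems whose pieces have Lipschitz Jacobians, a displaced secant method attains the q-order $\rho$ given by $\rho^{n+1}=\rho^n+1$, the classical order for smooth systems. Under Hölder conditions, which cover bi-Lipschitz semialgebraic systems, its q-order still exceeds one. Both methods need $O(n^2)$ storage, one function value per iteration, and no knowledge of the pieces. We apply them to degenerate complementarity problems.

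*Key words:* B-differentiable functions, Broyden's update, secant methods, order of convergence, degenerate complementarity problems.

## 1. Introduction

This paper concerns the behavior of quasi-Newton methods for a system $F(x)=0$ near a solution $x^*$ at which $F$ need not be differentiable. Ip and Kyparisis [12, Theorem 4.1] proved that Broyden's method converges locally and q-superlinearly if $F$ is Lipschitz and B-differentiable, $BF(\cdot)$ is Lipschitz at $x^*$, and the derivative at $x^*$ is nonsingular. These hypotheses force $F$ to be strongly Fréchet differentiable at $x^*$. Qi [17] showed that strong differentiability is not needed. The classical method cannot, however, handle kinks in general. Adly and Ngai [1] give an example in which it loses linear convergence, and q-superlinear convergence fails already for $n=1$ (Example 6.1).

Fast convergence at kinks has been obtained by exploiting the structure of $F$. Kojima and Shindo [13] identify the active piece and keep a matrix for each piece. Sun and Han [19] and Han and Sun [11] use the composite form of the equation, and Chen [7] uses a smoothing of it. The secant methods of Potra, Qi and Sun [16] treat scalar equations and two classes of composite systems. Griewank et al. [10] build piecewise linear secant models from the program that evaluates $F$.

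We use only values of $F$, and replace the quasi-Newton step by
$$x_{k+1}=x_k-B_k^{-1}F(x_k)+t_{k+1}w,$$
or a slight perturbation of it. Here $t_k\downarrow0$, and $w$ is a *regular direction*: one at which the B-derivative $BF(x^*)$ has a nonsingular Jacobian. If $F$ is B-differentiable at $x^*$ and bi-Lipschitz near it, almost every direction is regular. A single regular direction suffices, so $F$ need not be injective and $x^*$ need not be isolated. We have three objectives.

(i) We extend the theorem of Ip and Kyparisis to nondifferentiable solutions, keeping Broyden's update and a single matrix. We assume that the relative remainder of the B-derivative at distance $t$ is $o(1/\log(1/t))$. One fixed rule for $t_k$ serves for all B-derivatives that are twice differentiable at $w$. In general the rule must be matched to the B-derivative.

(ii) We obtain q-orders above one with a rank-one update that retains $n$ secant equations. For piecewise smooth systems whose pieces have Lipschitz Jacobians, the order is the root of $(\rho-1)\rho^n=1$, as for smooth systems. Under Hölder conditions with exponent $p$, it is the root of $(\rho-1)\rho^n=p^2/4$. With parameters matched to $F$, the same method is q-superlinearly convergent along any regular direction.

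(iii) For the displaced methods, we remove the condition on degenerate indices from the complementarity results [12, Theorems 5.2 and 5.4].

All results are local and assume exact arithmetic. Several ingredients have precedents. Iterates confined to a cone occur in the analysis of Newton's method at singular roots [9]. Path-following methods also keep a controlled distance from the points where smoothness fails, and gradient sampling [6] relies on Rademacher's theorem to avoid kinks. To our knowledge, the displacement rules below and their convergence theorems are new.

Section 2 introduces regular directions. Section 3 treats Broyden's update and Section 4 the secant method. Section 5 contains the application to complementarity problems, and Section 6 gives two examples.

## 2. B-differentiable functions and regular directions

Throughout, $F$ maps a neighborhood of $x^*\in\mathbb R^n$ into $\mathbb R^n$, and $F(x^*)=0$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A *modulus* is a nondecreasing function from $[0,\infty)$ to itself with limit $0$ at $0$.

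Following Robinson [18], $F$ is *B-differentiable* at $x^*$ if $F(x^*+u)=G(u)+o(\|u\|)$ for a positively homogeneous map $G=BF(x^*)$. Our proofs use only the following property.

**Definition 2.1.** A unit vector $w$ is a *regular direction*, with matrix $A$ and moduli $\beta,\omega$, if $A$ is nonsingular and, for some $r\in(0,1]$,
$$\|F(x^*+t(w+h))-tA(w+h)\|\le t\,[\beta(\|h\|)\|h\|+\omega(t)]\qquad(0<t\le r,\ \|h\|\le r).\tag{2.1}$$

**Proposition 2.1.** *Let $F$ be B-differentiable at $x^*$, and let $G=BF(x^*)$.*

(1) *If $G$ is Fréchet differentiable at a unit vector $w$ and $A=\nabla G(w)$ is nonsingular, then $w$ is regular. For small arguments one may take*
$$\beta(a)=\sup_{0<\|h\|\le a}\frac{\|G(w+h)-G(w)-Ah\|}{\|h\|},\qquad \omega(t)=2\sup_{0<\|u\|\le 2t}\frac{\|F(x^*+u)-G(u)\|}{\|u\|}.$$

(2) *If $c\|x-y\|\le\|F(x)-F(y)\|\le C\|x-y\|$ near $x^*$, with $c>0$, then (1) applies to almost every unit vector.*

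(3) *If in (2) the map $G$ is semialgebraic, then $\beta(a)=O(a)$ for almost every $w$. If $F$ is semialgebraic, then so is $G$, and $\omega(t)=O(t^p)$ for some $p>0$.*

**Proof.** Differentiating $G(tw)=tG(w)$ at $t=1$ gives $Aw=G(w)$. Hence
$$G(t(w+h))-tA(w+h)=t[G(w+h)-G(w)-Ah],$$
and (1) follows.

In (2), the map $G(u)=\lim_{t\downarrow0}F(x^*+tu)/t$ inherits both inequalities. By Rademacher's theorem it is differentiable almost everywhere, and the lower bound makes its Jacobians nonsingular. The exceptional set is a cone, so it meets the unit sphere in a null set.

Part (3) follows from three standard facts [3]. A semialgebraic map is $C^2$ outside a closed null set. Limits and suprema of semialgebraic families, such as $G$ and $\omega$, are semialgebraic. A semialgebraic function of $t$ that tends to zero with $t$ is $O(t^p)$ for some $p>0$. □

The inequalities in (2) hold if $F$ is locally Lipschitz and all matrices in its generalized Jacobian at $x^*$ are nonsingular [8]. The next result covers continuous selections of finitely many maps with Lipschitz Jacobians. Pieces that do not vanish at $x^*$ are inactive near $x^*$ and can be discarded.

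**Proposition 2.2.** *Let $F$ be continuous near $x^*$, with $F(x)\in\{F^1(x),\dots,F^N(x)\}$ and $F^i(x^*+u)=A_iu+O(\|u\|^2)$. Let $w$ be a unit vector such that $A_iw\ne A_jw$ whenever $A_i\ne A_j$. Then (2.1) holds with $\beta=0$, $\omega(t)=O(t)$, and $A$ equal to one of the $A_i$. Thus $w$ is regular if this matrix is nonsingular.*

**Proof.** Choose disjoint open balls about the distinct points $A_iw$. For small $r$, the value $F(x^*+t(w+h))/t$ lies in the ball about $A_iw$ whenever piece $i$ is active there. This value is continuous on the connected set $\{0<t\le r,\ \|h\|\le r\}$, so it stays in one ball. Hence all pieces active on this set have the same matrix $A_i$. □

The condition on $w$ excludes only finitely many proper subspaces.

The methods below are invariant under translations, and under multiplication of $F$ and the matrices $B_k$ by $A^{-1}$. In the proofs we may therefore assume
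$$x^*=0,\qquad A=I.\tag{2.2}$$
This multiplies $\beta$ and $\omega$ by the constant $\|A^{-1}\|$.

## 3. Broyden's method with displacement

Put $\varphi_0(m)=\min\{\tfrac12,m^{1/3}\}$. Let $\varphi:(0,\infty)\to(0,\frac12]$ be nondecreasing, with $\varphi\ge\varphi_0$ and $\varphi(m)\to0$ as $m\to0$. Given a unit vector $w$, a point $x_0$, a matrix $B_0$ and $t_0>0$, set $m_{-1}=0$ and iterate
$$\theta_k=\|t_k^{-1}B_k^{-1}F(x_k)-w\|,\qquad m_k=\max\Big\{\theta_k,\ \frac1{k+1},\ \frac{m_{k-1}}2\Big\},\qquad t_{k+1}=\varphi(m_k)t_k,\tag{3.1}$$
$$x_{k+1}=x_k+s_k,\qquad s_k=-B_k^{-1}F(x_k)+t_{k+1}w,\tag{3.2}$$
$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^{\rm T}}{s_k^{\rm T}s_k},\qquad y_k=F(x_{k+1})-F(x_k).\tag{3.3}$$

Formula (3.3) is Broyden's update [4], and the displacement costs $O(n)$ extra operations. The number $\theta_k$ estimates the relative deviation of $x_k$ from $x^*+t_kw$. When it grows, rule (3.1) slows the decrease of $t_k$. This feedback compensates for the fact that $B_k$ may be inaccurate in directions not yet explored.

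Under (2.2) we use the notation
$$\lambda_k=\varphi(m_k),\quad E_k=B_k-I,\quad h_k=\frac{x_k}{t_k}-w,\quad g_k=\frac{B_k^{-1}F(x_k)}{t_k}-w,\quad R_k=\frac{F(x_k)-x_k}{t_k},$$
$$u_k=\frac{s_k}{t_k}=-(1-\lambda_k)w-g_k,\qquad v_k=\frac{y_k-s_k}{t_k}=\lambda_kR_{k+1}-R_k,\qquad d_k=v_k-E_ku_k.$$
Thus $\theta_k=\|g_k\|$. We also put $\delta_k=\|d_k\|$. The last identity in the next lemma is the orthogonal decomposition underlying the classical analysis [5].

**Lemma 3.1.** *Whenever the quantities involved are defined,*
$$\lambda_kh_{k+1}=h_k-g_k=E_k(w+g_k)-R_k,\tag{3.4}$$
$$E_{k+1}=E_k+\frac{d_ku_k^{\rm T}}{\|u_k\|^2},\qquad (1-\lambda_k)E_{k+1}w=-E_{k+1}g_k-v_k,\tag{3.5}$$
$$\lambda_kB_{k+1}g_{k+1}=\Big(1-\lambda_k\frac{u_k^{\rm T}w}{\|u_k\|^2}\Big)d_k,\tag{3.6}$$
$$\|E_{k+1}\|_F^2=\|E_k\|_F^2+\frac{\|v_k\|^2-\|E_ku_k\|^2}{\|u_k\|^2}.\tag{3.7}$$

**Proof.** The first equality in (3.4) restates $x_{k+1}=x_k+s_k$. The second follows from $w+h_k+R_k=F(x_k)/t_k=B_k(w+g_k)$.

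Since $d_k=(y_k-B_ks_k)/t_k$, the first formula in (3.5) is (3.3). It gives $E_{k+1}u_k=v_k$, which is the second formula.

By (3.2), $d_k=F(x_{k+1})/t_k-\lambda_kB_kw$. Also $\lambda_kB_{k+1}g_{k+1}=F(x_{k+1})/t_k-\lambda_kB_{k+1}w$. Subtraction gives (3.6).

Finally,
$$E_{k+1}=E_k\Big(I-\frac{u_ku_k^{\rm T}}{\|u_k\|^2}\Big)+\frac{v_ku_k^{\rm T}}{\|u_k\|^2}.$$
The two terms are orthogonal in the Frobenius inner product, which gives (3.7). □

The following theorem extends [12, Theorem 4.1] to solutions at which $F$ is not differentiable.

**Theorem 3.1.** *Let $w$ be a regular direction with matrix $A$ and moduli $\beta,\omega$. Suppose that*
$$\beta(\sqrt m)=o(\varphi(m))\quad(m\to0),\qquad \omega(t)=o(1/\log(1/t))\quad(t\to0).\tag{3.8}$$
*Then there is $\varepsilon>0$, depending only on $n,r,\|A^{-1}\|,\beta,\omega,\varphi$, with the following property. If*
$$0<t_0\le\varepsilon,\qquad\|x_0-x^*-t_0w\|\le\varepsilon t_0,\qquad\|B_0-A\|\le\varepsilon,\tag{3.9}$$
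*then (3.1)–(3.3) is well defined, $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, $(x_k-x^*)/t_k\to w$, and $\{x_k\}$ converges q-superlinearly to $x^*$. If moreover $\varphi=\varphi_0$, then*
$$\|x_k-x^*\|\le2t_0(2/k)^{k/9}\qquad(k\ge1).$$

**Proof.** Assume (2.2) and put $\kappa=1/100$. Choose $\eta\in(0,10^{-16}]$ such that $\eta^{1/4}\le r$ and
$$\beta(\sqrt m)\le\kappa\varphi(m)/9\qquad(0<m\le\sqrt\eta).\tag{3.10}$$
In particular $\beta(\eta^{1/4})\le\kappa/18$. Define
$$\tau_k=\frac\eta{k+1},\qquad M_{-1}=0,\qquad M_k=\max\{\theta_k,\tau_k,M_{k-1}/2\}.$$
Then $M_k\le m_k$. Since $t_k\le2^{-k}\varepsilon$, condition (3.8) lets us choose $\varepsilon\le r$ so small that $\omega(t_k)\le\kappa\tau_k$ for all $k$. By (2.1),
$$\|R_k\|\le\beta(\|h_k\|)\|h_k\|+\kappa\tau_k\le\kappa(\|h_k\|+\tau_k)\qquad\text{if }\|h_k\|\le\eta^{1/4}.\tag{3.11}$$
Decrease $\varepsilon$ so that (3.9) implies $\|E_0\|_F\le\eta/2$, $\|h_0\|\le\eta$ and $\theta_0\le\eta$. The last is possible because $B_0g_0=h_0+R_0-E_0w$. Then $M_0=\eta$.

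We prove by induction that $x_k$ and $B_k$ are defined and that
$$\|E_k\|_F\le\eta,\qquad M_k\le\sqrt\eta,\qquad\|E_kw\|\le M_k,\qquad\|h_k\|\le3M_k.\tag{3.12}$$
This holds for $k=0$. Suppose that it holds for the indices $0,\dots,k$.

*Step 1: the next iterate stays near the ray.* By (3.11), $\|R_k\|\le4\kappa M_k$, so (3.4) gives $\lambda_k\|h_{k+1}\|\le2M_k$. Since $\lambda_k\ge\varphi(M_k)\ge M_k^{1/3}$,
$$\|h_{k+1}\|\le2M_k^{2/3}\le\eta^{1/4}.$$
Hence (3.11) applies at index $k+1$, and
$$\|v_k\|\le7\kappa M_k\le M_k/10,\qquad \delta_k\le\|v_k\|+\|E_kw\|+\eta\theta_k\le2M_k.$$
We have $\frac13\le\|u_k\|\le\frac76$. Thus $B_{k+1}$ is defined, and $\|E_{k+1}\|\le\eta+3\delta_k\le\frac1{10}$. In particular $\|B_{k+1}^{-1}\|\le\frac{10}9$. The scalar factor in (3.6) has absolute value at most $\frac52$, so
$$\theta_{k+1}\le3\delta_k/\lambda_k.\tag{3.13}$$
By (3.5),
$$\|E_{k+1}w\|\le2\big(\tfrac1{10}M_k+\tfrac1{10}M_k\big)\le M_{k+1}.$$
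The second equality in (3.4), at index $k+1$, now gives
$$\|h_{k+1}\|\le2.1M_{k+1}+\kappa(\|h_{k+1}\|+M_{k+1}).$$
Therefore $\|h_{k+1}\|\le3M_{k+1}$. This proves the last two inequalities of (3.12) at index $k+1$.

*Step 2: the secant errors are dominated by the updates.* Let $\psi(M)=3M\beta(3M)$. This function is nondecreasing, and it satisfies $\psi(M/2)\le\psi(M)/2$ and $\psi(\tau_j)\le\kappa\tau_j$.

The estimates of Step 1 hold for every $j\le k$. If $\delta_j>0$, put $m=\delta_j/2\le M_j$. Then $\lambda_j\ge\varphi(m)$ and $m\le10^{-8}$, so (3.13) yields
$$\theta_{j+1}\le\frac{6m}{\varphi(m)}\le6m^{2/3}\le\frac{\sqrt m}3.$$
Together with (3.10), this gives
$$\theta_{j+1}\le4\delta_j^{2/3},\qquad\psi(\theta_{j+1})\le\kappa\delta_j.\tag{3.14}$$
Both inequalities also hold if $\delta_j=0$, by (3.13).

Define $D_{-1}=\eta$ and $D_j=\max\{\delta_j,\tau_j,D_{j-1}/2\}$. We have $\psi(M_0)\le\kappa D_{-1}$. The recursion for $M_j$ and (3.14) then give $\psi(M_{j+1})\le\kappa D_j$ for all $j\le k$. Using (3.11) and $D_{j-1}\le2D_j$, we obtain
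$$\|v_j\|\le\psi(M_j)+\kappa\tau_j+\tfrac12\big(\psi(M_{j+1})+\kappa\tau_{j+1}\big)\le4\kappa D_j\qquad(j\le k).\tag{3.15}$$
Consequently $\delta_j\le4\kappa D_j+\frac76\eta$, and induction on $j$ shows that $D_j\le2\eta$. By (3.14), $\theta_{k+1}\le4(2\eta)^{2/3}\le\sqrt\eta$. Hence $M_{k+1}\le\sqrt\eta$.

*Step 3: the matrices stay near $A$.* Since $\|E_ju_j\|^2\ge\delta_j^2/2-\|v_j\|^2$, formulas (3.7) and (3.15) give
$$\|E_{j+1}\|_F^2\le\|E_j\|_F^2-\tfrac13\delta_j^2+288\kappa^2D_j^2.$$
Summing $D_j^2\le\delta_j^2+\tau_j^2+D_{j-1}^2/4$ gives
$$\sum_{j=0}^kD_j^2\le\frac43\Big(\sum_{j=0}^k\delta_j^2+2\eta^2\Big).$$
Because $384\kappa^2\le\frac1{12}$, it follows that
$$\|E_{k+1}\|_F^2+\frac14\sum_{j=0}^k\delta_j^2\le\|E_0\|_F^2+\frac{\eta^2}6\le\eta^2.\tag{3.16}$$
This completes the induction and proves the boundedness of $B_k$ and $B_k^{-1}$.

*Step 4: convergence.* By (3.16), $\delta_k\to0$. Hence $\theta_k\to0$ by (3.14), and then $m_k\to0$ and $\lambda_k\to0$. Also $\|h_k\|\le3m_k\to0$. Thus $x_k/t_k\to w$, and
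$$\frac{\|x_{k+1}\|}{\|x_k\|}=\lambda_k(1+o(1))\to0.$$

Finally, (3.14) and (3.16) give $\sum\theta_k^3\le\eta^3+256\eta^2$. Summing $m_k^3\le\theta_k^3+(k+1)^{-3}+m_{k-1}^3/8$ shows that $\sum m_k^3\le2$. If $\varphi=\varphi_0$, then $\sum\lambda_k^9\le2$. The inequality of arithmetic and geometric means gives $t_k\le t_0(2/k)^{k/9}$, and $\|x_k\|\le2t_k$ by (3.12). □

If $\beta(a)=O(a)$, the first condition in (3.8) holds with $\varphi=\varphi_0$. For an arbitrary modulus $\beta$, it holds with
$$\varphi(m)=\min\{\tfrac12,\ m^{1/3}+\beta(\sqrt m)^{1/2}\}.$$

The starting data (3.9) can be produced from any sufficiently good estimate $\hat x$ of $x^*$. Take $x_0=\hat x+t_0w$, and let $B_0$ have the columns $[F(x_0+at_0e_i)-F(x_0)]/(at_0)$, where the $e_i$ are the coordinate vectors. Suppose that $2a\le r$, $t_0\le r$ and $\|\hat x-x^*\|\le at_0$. By (2.1), each column of $B_0-A$ has norm at most $4\beta(2a)+2\omega(t_0)/a$. It therefore suffices to choose first $a$ and then $t_0$ small.

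Under the hypotheses of [12, Theorem 4.1], one has $F(x^*+u)=\nabla F(x^*)u+O(\|u\|^2)$ by [12, Lemma 2.2]. Every direction is then regular, with common $A,r,\beta,\omega$. If $x_0\ne x^*$ is close to $x^*$ and $B_0$ is close to $\nabla F(x^*)$, the choice $t_0w=B_0^{-1}F(x_0)$ satisfies (3.9). Thus Theorem 3.1 covers the problems of [12] with the same kind of starting data. At kinks it needs one matrix, whereas the method of [13] needs one for each piece visited.

## 4. The secant method with displacement

Rule (3.1) keeps $t_{k+1}/t_k\ge\varphi_0(1/(k+1))$, so the convergence in Theorem 3.1 has order one. To obtain higher orders we displace the sequential secant method of Wolfe [20] and Barnes [2]. The displacement now also keeps the interpolation points in general position. Polak [15] obtained reliable secant matrices by cycling through coordinate directions with extra evaluations. Here the cycling is built into the iterates themselves.

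For $n\ge2$, let $b_0,\dots,b_{n-2}$ be an orthonormal basis of $w^\perp$, and continue it by $b_{k+n-1}=-b_k$. For $n=1$, put $b_k=0$. Given positive sequences $\{t_k\}$, $\{a_k\}$ and a point $\hat x$, set
$$p_k=w+a_kb_k\quad(k\ge0),\qquad x_k=\hat x+t_kp_k\quad(0\le k\le n).\tag{4.1}$$
For $k\ge n$, define $B_k$ and $x_{k+1}$ by
$$B_k(x_j-x_k)=F(x_j)-F(x_k)\qquad(k-n\le j<k),\tag{4.2}$$
$$x_{k+1}=x_k-B_k^{-1}F(x_k)+t_{k+1}p_{k+1}.\tag{4.3}$$
Consecutive matrices agree on a subspace of dimension $n-1$, so this is again a rank-one method. Only $n+1$ points and function values are stored.

**Lemma 4.1.** *Let $1\ge a_0\ge a_1\ge\cdots>0$ and $k\ge n$. Suppose that $\|q_j-p_j\|\le a_j/(12n)$ for $k-n\le j\le k$. Then $q_{k-n},\dots,q_{k-1}$ is a basis of $\mathbb R^n$, and*
$$q_k=\sum_{j=k-n}^{k-1}\gamma_jq_j\qquad\text{with}\qquad\sum_{j=k-n}^{k-1}a_j|\gamma_j|\le18na_{k-1}.$$

**Proof.** Put $i=k-n$ and $l=k-1$, and define the norm
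$$N(v)=\|v-(w^{\rm T}v)w\|+a_l|w^{\rm T}v|\le2\|v\|.$$
For arbitrary coefficients $\gamma_i,\dots,\gamma_l$, let $v=\sum\gamma_jp_j$ and $\Gamma=\sum a_j|\gamma_j|$. We claim that $\Gamma\le3nN(v)$. This is clear for $n=1$.

For $n\ge2$, the vectors $b_i,\dots,b_{l-1}$ are orthonormal and $b_l=-b_i$. Thus $b_j^{\rm T}v=a_j\gamma_j$ for $i<j<l$, and $b_i^{\rm T}v=a_i\gamma_i-a_l\gamma_l$. The number $S=\gamma_i+\gamma_l=w^{\rm T}v-\sum_{i<j<l}\gamma_j$ satisfies
$$a_l|S|\le a_l|w^{\rm T}v|+\sum_{i<j<l}|b_j^{\rm T}v|.$$
Moreover,
$$(a_i+a_l)\gamma_i=a_lS+b_i^{\rm T}v,\qquad(a_i+a_l)\gamma_l=a_iS-b_i^{\rm T}v.$$
Hence $a_i|\gamma_i|+a_l|\gamma_l|\le|b_i^{\rm T}v|+2a_l|S|$, and
$$\Gamma\le3\sum_{j=i}^{l-1}|b_j^{\rm T}v|+2a_l|w^{\rm T}v|\le3nN(v).$$

Now $N(\sum\gamma_j(q_j-p_j))\le\Gamma/(6n)$, so the claim gives $\Gamma\le6nN(\sum\gamma_jq_j)$. This proves linear independence. The stated bound follows from $N(q_k)\le3a_{k-1}$. □

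The next theorem shows that the errors follow any prescribed schedule that does not decrease too quickly.

**Theorem 4.1.** *Let $w$ be a regular direction with matrix $A$ and moduli $\beta,\omega$. There is $c>0$, depending only on $n$, $r$ and $\|A^{-1}\|$, with the following property. Suppose that*
$$c\ge a_0\ge a_1\ge\cdots>0,\qquad t_0\le c,\qquad0<t_{k+1}\le t_k/(36n),\tag{4.4}$$
$$\xi_j:=\beta(2a_j)+\frac{\omega(t_j)}{a_j}\le c\,\frac{t_{k+1}a_{k+1}}{t_ka_{k-1}}\qquad(k\ge n,\ k-n\le j\le k).\tag{4.5}$$
*Then, for every $\hat x$ with $\|\hat x-x^*\|\le t_na_n/(24n)$, the iteration (4.1)–(4.3) is well defined, and*
$$\|x_k-x^*-t_kp_k\|\le t_ka_k/(24n)\qquad(k\ge0).\tag{4.6}$$

**Proof.** Assume (2.2), absorbing the factor $\|A^{-1}\|$ into $c$. Take $c=\min\{r/2,\,1/(1824n^2)\}$. Conditions (4.4) and (4.5) imply $\xi_j\le c$ for all $j$.

Inequality (4.6) holds for $k\le n$. Suppose that it holds up to some $k\ge n$. For $j\le k$ we have $\|x_j/t_j-w\|\le2a_j\le r$. By (2.1), the vector $R_j=(F(x_j)-x_j)/t_j$ satisfies
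$$\|R_j\|\le2a_j\xi_j\le a_j/(24n).$$
Lemma 4.1 therefore applies both to $q_j=x_j/t_j$ and to $q_j=F(x_j)/t_j$. In either case, with sums over $k-n\le j<k$,
$$t_kq_k=\sum\mu_jt_jq_j,\qquad\mu_j=\frac{\gamma_jt_k}{t_j},\qquad\sum|\mu_j|\le18n\frac{t_k}{t_{k-1}}\le\frac12.$$
The vectors $t_jq_j$ in the sum form a basis, and $\sum\mu_j\ne1$. Hence $x_{k-n},\dots,x_k$ are affinely independent, and so are their images under $F$. Thus (4.2) defines a unique matrix $B_k$, and it is nonsingular.

Take the coefficients belonging to $q_j=F(x_j)/t_j$, and put $\mu=\sum\mu_j$. Then
$$(1-\mu)F(x_k)=\sum\mu_j\big(F(x_j)-F(x_k)\big).$$
By (4.2) and (4.3),
$$x_{k+1}-t_{k+1}p_{k+1}=\frac{x_k-\sum\mu_jx_j}{1-\mu}=\frac{t_k}{1-\mu}\Big(\sum\gamma_jR_j-R_k\Big).$$
By Lemma 4.1 and (4.5), the norm of this vector is at most
$$4t_k(18na_{k-1}+a_k)\max_{k-n\le j\le k}\xi_j\le76nc\,t_{k+1}a_{k+1}\le\frac{t_{k+1}a_{k+1}}{24n}.$$
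This completes the induction. □

The coefficients $\mu_j$ solve a linear system in which one column changes per iteration. A step therefore takes $O(n^2)$ operations.

We say that a sequence converging to $x^*$ has *q-order* $\rho$ if
$$\log\|x_{k+1}-x^*\|\big/\log\|x_k-x^*\|\to\rho.$$
This implies $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^{\rho'})$ for every $\rho'<\rho$.

**Corollary 4.1.** *Let $w$ be a regular direction. The following statements about (4.1)–(4.3) hold for all sufficiently small $\sigma>0$ and all $\hat x$ with $\|\hat x-x^*\|\le t_na_n/(24n)$.*

(1) *Suppose that $\beta=0$ and $\omega(t)=O(t)$. Let $\rho>1$ solve $(\rho-1)\rho^n=1$. With $a_k=\sigma/(k+1)$ and $t_k=a_k^2\sigma^{\rho^k}$, the iterates converge to $x^*$ with q-order $\rho$.*

(2) *Suppose that $\beta(a)=O(a^p)$ and $\omega(t)=O(t^p)$, where $0<p\le1$. Let $\rho>1$ solve $(\rho-1)\rho^n=p^2/4$. With $t_k=\sigma^{\rho^k}$ and $a_k=t_k^{p/2}$, the iterates converge to $x^*$ with q-order $\rho$.*

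(3) *For arbitrary $\beta,\omega$ there are sequences $\{t_k\},\{a_k\}$, determined by $n,\beta,\omega,\sigma$, for which the iterates converge q-superlinearly to $x^*$.*

**Proof.** In each case $a_k\to0$, so (4.6) gives $(x_k-x^*)/t_k\to w$. The errors then have the same rate as $t_k$. It remains to verify (4.4) and (4.5). Write $Q_k=t_{k+1}a_{k+1}/(t_ka_{k-1})$, let $k-n\le j\le k$, and let $C$ denote constants independent of $\sigma$ and $k$. In cases (1) and (2), condition (4.4) is immediate for small $\sigma$.

(1) Since $\rho^{k+1}-\rho^k=\rho^{k-n}$, we have $Q_k\ge\frac17\sigma^{\rho^{k-n}}$. Also
$$\xi_j\le Ca_j\sigma^{\rho^j}\le C\sigma\cdot\sigma^{\rho^{k-n}}.$$
Thus (4.5) holds for small $\sigma$.

(2) Here
$$\xi_j\le Ct_{k-n}^{p^2/2}=Ct_k^{2(\rho-1)},\qquad Q_k=t_k^{\,\rho-1+(p/2)(\rho-1/\rho)}.$$
The last exponent is strictly smaller than $2(\rho-1)$. Since $t_k\le\sigma$, condition (4.5) holds for small $\sigma$.

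(3) Put $t_0=\sigma$ and $a_i=(\sigma+\omega(\sigma))^{1/2}$ for $i\le0$. For $k\ge0$ define
$$a_{k+1}=\max\{a_k/2,\ \omega(2^{-k-1}\sigma)^{1/2}\},\qquad\lambda_k=(\beta(2a_{k-n})+a_{k-n})^{1/2},\qquad t_{k+1}=\lambda_kt_k.$$
Both $a_k$ and $\lambda_k$ are nonincreasing and tend to zero. For small $\sigma$, condition (4.4) holds and $\lambda_k\le c/4$. Then $t_j\le2^{-j}\sigma$, so $\omega(t_j)\le a_j^2$. Hence $\xi_j\le\lambda_k^2\le c\lambda_k/4\le cQ_k$. □

Case (1) applies to the piecewise smooth systems of Proposition 2.2. Its order is the r-order guaranteed for the sequential secant method on smooth systems, under the additional assumption that the iterates remain uniformly in general position [14, Section 11.3].

By Proposition 2.1, case (2) applies to bi-Lipschitz semialgebraic systems for almost every $w$. (Lipschitz semialgebraic maps are directionally differentiable, hence B-differentiable.) Case (3) applies, for almost every $w$, to every bi-Lipschitz system that is B-differentiable at $x^*$.

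In cases (1) and (2), accuracy $\epsilon$ is reached after $(1+o(1))\log\log(1/\epsilon)/\log\rho$ evaluations as $\epsilon\to0$. For fixed $p$, both orders are $1+(1+o(1))(\ln n)/n$ as $n\to\infty$.

If $\|x-x^*\|=O(\|F(x)\|)$ near $x^*$, the parameter $\sigma$ in these two cases needs no tuning. Determine it from $t_na_n=\|F(\hat x)\|^{1/2}$. The hypotheses of the corollary then hold for every $\hat x\ne x^*$ sufficiently close to $x^*$.

## 5. Application to nonlinear complementarity problems

Let $x^*$ solve the problem
$$x\ge0,\qquad f(x)\ge0,\qquad x^{\rm T}f(x)=0,$$
and put $J=\{i\mid x_i^*>0\}$ and $L=\{i\mid x_i^*=f_i(x^*)=0\}$. As in [12], we consider the two equations
$$H(x)=\min(x,f(x))=0,\qquad\Phi(z)=f(z^+)+z^-=0,$$
where $z^+=\max(z,0)$ and $z^-=\min(z,0)$. They have the solutions $x^*$ and $z^*=x^*-f(x^*)$, respectively. Write $\nabla_Kf_K(x^*)$ for the principal submatrix of $\nabla f(x^*)$ indexed by $K$. The empty matrix counts as nonsingular.

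Theorems 5.2 and 5.4 of [12] assume that $\nabla_Jf_J(x^*)$ is nonsingular. They also assume that the rows, respectively the columns, of $\nabla f(x^*)$ indexed by $L$ are those of the identity. The next theorem needs no condition of the second kind.

**Theorem 5.1.** *Suppose that $f(x^*+u)=f(x^*)+\nabla f(x^*)u+O(\|u\|^2)$. Let $w$ be a unit vector, and consider either of the following cases.*

(1) *The equation is $\Phi(z)=0$, and $w_i\ne0$ for all $i\in L$. Put $K=J\cup\{i\in L\mid w_i>0\}$.*

(2) *The equation is $H(x)=0$, and $\nabla f_i(x^*)^{\rm T}w\ne w_i$ for all $i\in L$ with $\nabla f_i(x^*)\ne e_i$. Put $K=J\cup\{i\in L\mid\nabla f_i(x^*)^{\rm T}w<w_i\}$.*

*If $\nabla_Kf_K(x^*)$ is nonsingular, then $w$ is regular, with $\beta=0$ and $\omega(t)=O(t)$. Hence the method (3.1)–(3.3) with $\varphi=\varphi_0$ converges q-superlinearly from the starting data of Theorem 3.1. The method of Corollary 4.1(1) converges locally with the q-order given by $\rho^{n+1}=\rho^n+1$.*

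**Proof.** Let $P$ be the projection onto the coordinates in $K$, and let $u=t(w+h)$ with $t$ and $\|h\|$ small.

In case (1), the components of $z^*+u$ are positive on $K$ and negative elsewhere. Hence $(z^*+u)^+=x^*+Pu$, and
$$\Phi(z^*+u)=[\nabla f(x^*)P+I-P]u+O(t^2).$$

In case (2), the minimum at $x^*+u$ is attained by $f_i$ for $i\in K$. For $i\notin K$ it is attained by $x_i$, except possibly when $i\in L$ and $\nabla f_i(x^*)=e_i$. In that event the two arguments differ by $O(t^2)$. Hence
$$H(x^*+u)=[P\nabla f(x^*)+I-P]u+O(t^2).$$

After a reordering of the coordinates, both matrices in brackets are block triangular. Their diagonal blocks are $\nabla_Kf_K(x^*)$ and an identity matrix, so they are nonsingular. □

**Corollary 5.1.** *Let $f$ be as in Theorem 5.1, and let $\nabla_Jf_J(x^*)$ be nonsingular. Then the conclusions of Theorem 5.1 hold for $\Phi$ with $w=-(1,\dots,1)^{\rm T}/\sqrt n$. The points $z_k^+$ converge to $x^*$ at the same rate as $z_k$ converges to $z^*$, or they equal $x^*$ for all large $k$.*

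**Proof.** Here $K=J$. For large $k$ we have $z_k^+-x^*=P(z_k-z^*)=t_kP(w+o(1))$. If $J$ is nonempty, then $Pw\ne0$. Otherwise $P=0$. □

## 6. Examples

**Example 6.1** (The displacement cannot be omitted). For $n=1$, the classical Broyden method is the secant method, whose multistep behavior at kinks is analyzed in [16]. The following instance can be checked directly. Let
$$F(x)=\min\{x,2x\}-x|x|.$$
Consider a classical run in $[-\frac14,\frac14]$ with $x_0,x_1\ne0$. For $k\ge1$, the secant slopes satisfy $\frac12\le B_k\le2$. Put $g(x)=F(x)/x$, which equals $1-x$ for $x>0$ and $2+x$ for $x<0$. Then
$$x_{k+1}=\frac{x_kx_{k-1}}{B_k}\cdot\frac{g(x_k)-g(x_{k-1})}{x_k-x_{k-1}}.$$
Since $g$ is injective on $0<|x|\le\frac14$, no iterate vanishes. Two consecutive iterates of equal sign are followed by one of the opposite sign, so the sign changes infinitely often. If $x_kx_{k-1}<0$ and $|x_k|\le|x_{k-1}|$, the formula gives $|x_{k+1}|\ge\frac3{16}|x_k|$. Thus no such run converges q-superlinearly.

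Both directions $w=\pm1$ are regular, with $\beta=0$ and $\omega(t)=O(t)$. Theorem 3.1 therefore applies, and Corollary 4.1 gives the q-order $(1+\sqrt5)/2$.

**Example 6.2** (A degenerate complementarity problem). Problem 2 of [12], taken from [13], has the solution $x^*=(\sqrt6/2,0,0,1/2)$, with $J=\{1,4\}$ and $L=\{3\}$. Ip and Kyparisis note that their theorems do not apply there. The submatrix of $\nabla f(x^*)$ indexed by $\{1,3,4\}$ is
$$\begin{pmatrix}3\sqrt6&1&3\\3\sqrt6&2&9\\\sqrt6&2&3\end{pmatrix}.$$
The two possible sets, $K=\{1,4\}$ and $K=\{1,3,4\}$, give the determinants $6\sqrt6$ and $-24\sqrt6$. Theorem 5.1 thus applies to each formulation for every $w$ outside one hyperplane. The determinants have opposite signs, so the theorem applies even though the generalized Jacobian at the solution contains a singular matrix.

## References

[1] S. Adly and H.V. Ngai, "Quasi-Newton methods for solving nonsmooth equations: Generalized Dennis–Moré theorem and Broyden's update," *Journal of Convex Analysis* 25 (2018) 1075–1104.

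[2] J.G.P. Barnes, "An algorithm for solving non-linear equations based on the secant method," *The Computer Journal* 8 (1965) 66–72.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, Berlin, 1998).

[4] C.G. Broyden, "A class of methods for solving nonlinear simultaneous equations," *Mathematics of Computation* 19 (1965) 577–593.

[5] C.G. Broyden, J.E. Dennis Jr. and J.J. Moré, "On the local and superlinear convergence of quasi-Newton methods," *Journal of the Institute of Mathematics and its Applications* 12 (1973) 223–245.

[6] J.V. Burke, A.S. Lewis and M.L. Overton, "A robust gradient sampling algorithm for nonsmooth, nonconvex optimization," *SIAM Journal on Optimization* 15 (2005) 751–779.

[7] X. Chen, "Superlinear convergence of smoothing quasi-Newton methods for nonsmooth equations," *Journal of Computational and Applied Mathematics* 80 (1997) 105–126.

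[8] F.H. Clarke, "On the inverse function theorem," *Pacific Journal of Mathematics* 64 (1976) 97–102.

[9] A. Griewank, "Starlike domains of convergence for Newton's method at singularities," *Numerische Mathematik* 35 (1980) 95–111.

[10] A. Griewank, T. Streubel, R. Hasenfelder and M. Radons, "Piecewise linear secant approximation via algorithmic piecewise differentiation," ZIB Report 16-54, Zuse Institute Berlin (Berlin, 2016).

[11] J. Han and D. Sun, "Newton and quasi-Newton methods for normal maps with polyhedral sets," *Journal of Optimization Theory and Applications* 94 (1997) 659–676.

[12] C.-M. Ip and J. Kyparisis, "Local convergence of quasi-Newton methods for B-differentiable equations," *Mathematical Programming* 56 (1992) 71–89.

[13] M. Kojima and S. Shindo, "Extensions of Newton and quasi-Newton methods to systems of PC¹ equations," *Journal of the Operations Research Society of Japan* 29 (1986) 352–374.

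[14] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables* (Academic Press, New York, 1970).

[15] E. Polak, "A globally converging secant method with applications to boundary value problems," *SIAM Journal on Numerical Analysis* 11 (1974) 529–537.

[16] F.A. Potra, L. Qi and D. Sun, "Secant methods for semismooth equations," *Numerische Mathematik* 80 (1998) 305–324.

[17] L. Qi, "On superlinear convergence of quasi-Newton methods for nonsmooth equations," *Operations Research Letters* 20 (1997) 223–228.

[18] S.M. Robinson, "Local structure of feasible sets in nonlinear programming, part III: Stability and sensitivity," *Mathematical Programming Study* 30 (1987) 45–66.

[19] D. Sun and J. Han, "Newton and quasi-Newton methods for a class of nonsmooth equations and related problems," *SIAM Journal on Optimization* 7 (1997) 463–480.

[20] P. Wolfe, "The secant method for simultaneous nonlinear equations," *Communications of the ACM* 2(12) (1959) 12–13.
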